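\documentclass{amsart}
\usepackage{amsfonts,amsmath,amsthm,amssymb,mathtools}
\usepackage{cite}

\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title[The price of unitarity in joint eigen-decomposition]{On the price of unitarity in joint eigen-decomposition of self-adjoint matrices}
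\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Self-adjoint matrices are customarily brought to approximate joint diagonal form by a unitary matrix, although the underlying cost-functional makes sense for every invertible one. We ask how much is lost by this restriction, and find that the answer depends drastically on the field. For real symmetric matrices and real similarities, the orthogonal minimum is at most twice the unrestricted infimum, and the constant $2$ is sharp already for pairs. For complex similarities no such constant exists: the worst ratio for $n\times n$ matrices is at least $(\sqrt n-1)/4$, as shown by explicit real symmetric pairs. We also prove that the ratio is $O(\sqrt n\log^2 n)$, uniformly in the number of matrices, so the exponent $1/2$ is exact. A final section shows that a large gain requires an exponentially ill-conditioned similarity.
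\end{abstract}
\maketitle

\section{Introduction}
Let $\F$ be $\R$ or $\C$. We write $\mathbb{H}(n,\F)$, $\mathbb{U}(n,\F)$ and $GL(n,\F)$ for the self-adjoint, unitary and invertible $n\times n$ matrices over $\F$. Approximate joint eigenvectors of a tuple $\cA=(A_1,\ldots,A_K)$ are commonly sought as the columns of a matrix $Q\in GL(n,\F)$ that minimizes
\begin{equation}\label{functional}
f_\cA(Q)=\frac12\sum_{k=1}^K\sum_{i\neq j}\left|(Q^{-1}A_kQ)_{ij}\right|^2 .
\end{equation}
When the $A_k$ are self-adjoint, as is often the case in source separation and multivariate statistics, the search is normally confined to $\mathbb{U}(n,\F)$, see e.g.~\cite{BBM,CS,HK}. There are then two optimal values,
$$\mu_\F(\cA)=\min_{Q\in\mathbb{U}(n,\F)}f_\cA(Q)\qquad\text{and}\qquad \nu_\F(\cA)=\inf_{Q\in GL(n,\F)}f_\cA(Q).$$

The functional \eqref{functional} was studied on all of $GL(n,\F)$ by Troedsson, Falkowski, Lidgren, Wendt and Carlsson \cite{TFLWC}, and algorithms based on that work appear in \cite{TCW}. In Section 7 of \cite{TFLWC} it is observed that, for self-adjoint $\cA$, the gradient of $f_\cA$ at a unitary point is automatically tangent to the unitary group. Every minimizer of the restricted problem is therefore a stationary point of the unrestricted one. Together with the spectral theorem, this suggests that $\mu_\F=\nu_\F$. Is this so, and if not, how far apart can the two values be? We have not found the question in the literature. The closest earlier results compare $\mu_\F$ with commutators \cite{GB,FK,BK}, or concern the eigenvalues of a single matrix under non-normal perturbations and non-unitary similarities \cite{Kahan,BDK,Sun}.

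To state the answer, let $\rho_\F(n,K)$ be the smallest constant such that
$$\mu_\F(\cA)\leq\rho_\F(n,K)\,\nu_\F(\cA)\qquad\text{for all }\cA\in\mathbb{H}(n,\F)^K.$$
We prove that, for all $n,K\geq2$,
\begin{equation}\label{summary}
2-\frac1{\lfloor n/2\rfloor}\leq\rho_\R(n,K)\leq2,\qquad\quad
\frac{\sqrt n-1}{4}\leq\rho_\C(n,K)\leq c_0\sqrt n\,\log^2n,
\end{equation}
where $c_0$ is an absolute constant. Thus the two problems differ already for pairs of $4\times4$ matrices. Over the reals the best dimension-free constant is exactly $2$, whereas over the complex numbers the best unitary matrix can miss the optimum by a factor $n^{1/2+o(1)}$, and no more.

Section \ref{sec2} collects some elementary tools, and Section \ref{sec3} treats the real case. The complex examples are constructed in Section \ref{sec4}. In Section \ref{sec5} we prove the complex upper bound, using an estimate for almost commuting matrices which is established in Section \ref{sec6}. Section \ref{sec7} discusses conditioning and the stability of the examples.

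\section{The two optimal values as distances}\label{sec2}

All matrix norms are Frobenius norms, and $\|\cA\|^2=\sum_k\|A_k\|^2$. Adjoints and similarities act on tuples componentwise. For a matrix $Z$ we set $\Re Z=(Z+Z^*)/2$ and $\Im Z=(Z-Z^*)/(2\ii)$, so that $\|Z\|^2=\|\Re Z\|^2+\|\Im Z\|^2$. Logarithms are natural. Note that $\rho_\F(n,K)\geq\rho_\F(n,2)\geq1$ for $n,K\geq 2$, since a pair can be padded with zero matrices.

Call a tuple $\cN$ \emph{unitarily diagonalizable over $\F$} if $U^*\cN U$ is diagonal for some $U\in\mathbb{U}(n,\F)$. This holds for commuting real symmetric matrices if $\F=\R$, and for commuting normal matrices if $\F=\C$. Since $2f_\cA(Q)$ is the squared distance from $Q^{-1}\cA Q$ to the diagonal tuples, the choice $Q=PU$ gives
\begin{equation}\label{nubound}
2\nu_\F(\cA)\leq\|P^{-1}\cA P-\cN\|^2,\qquad P\in GL(n,\F),
\end{equation}
for every such $\cN$. For the same reason, if $\cA$ is self-adjoint then $2\mu_\F(\cA)$ is the squared distance from $\cA$ to the commuting tuples in $\mathbb{H}(n,\F)^K$. In particular,
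\begin{equation}\label{lip}
\sqrt{2\mu_\F(\cA)}\leq\sqrt{2\mu_\F(\cB)}+\|\cA-\cB\|,\qquad \cA,\cB\in\mathbb{H}(n,\F)^K.
\end{equation}

Both lower bounds in \eqref{summary} rest on the next lemma. It says that, after an arbitrarily small self-adjoint perturbation, the blocks above the diagonal may be chosen freely.

\begin{lemma}\label{degen}
Let $\cT$ be a block upper triangular $K$-tuple over $\F$ whose block diagonal part $\cA^0$ is self-adjoint, and let $\cN$ be unitarily diagonalizable over $\F$. Then there are tuples $\cA^t\in\mathbb{H}(n,\F)^K$, real if $\cT$ is real, such that
$$\lim_{t\to0^+}\cA^t=\cA^0\qquad\text{and}\qquad\limsup_{t\to0^+}2\nu_\F(\cA^t)\leq\|\cT-\cN\|^2.$$
Consequently, if $\cT\neq\cN$ then $\rho_\F(n,K)\geq2\mu_\F(\cA^0)/\|\cT-\cN\|^2$.
\end{lemma}
\begin{proof}
Let $P_t$ be block diagonal with $j$'th block $t^{-j}I$, and put $\mathcal V^t=P_t(\cT-\cA^0)P_t^{-1}$. The block $(i,j)$, $i<j$, is multiplied by $t^{j-i}$, so $\mathcal V^t\to0$. The self-adjoint tuple $\cA^t=\cA^0+\mathcal V^t+(\mathcal V^t)^*$ satisfies
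$$P_t^{-1}\cA^tP_t=\cT+(\mathcal V^{t^2})^*\to\cT.$$
Now use \eqref{nubound}, and the continuity of $\mu_\F$ given by \eqref{lip}.
\end{proof}

We also record a classical property of normal matrices, cf.~\cite{Laszlo,Sun}.

\begin{lemma}\label{flux}
If $N$ is normal and $w_1,\ldots,w_n\in\R$, then $\sum_{i,j}(w_j-w_i)|N_{ij}|^2=0$.
\end{lemma}
\begin{proof}
The sum equals $\sum_jw_j(N^*N-NN^*)_{jj}$.
\end{proof}

In the examples, $S=\sum_{j=1}^{m-1}e_je_{j+1}^*$ is the $m\times m$ nilpotent shift, $F=e_me_1^*$ is the missing corner, and $C=S+F$ is the cyclic shift.

\section{Real similarities gain at most a factor two}\label{sec3}

\begin{theorem}\label{real}
Let $\cA\in\mathbb{H}(n,\R)^K$, and let $Q\in GL(n,\R)$ have polar decomposition $Q=UP$ and spectral condition number $\kappa$. Then
\begin{equation}\label{realbound}
f_\cA(U)\leq\frac{2(1+\kappa^2)}{(1+\kappa)^2}\,f_\cA(Q)\leq2f_\cA(Q).
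\end{equation}
Moreover, $\rho_\R(n,K)\geq2-1/\lfloor n/2\rfloor$ for all $n,K\geq2$.
\end{theorem}

We prove the estimate behind \eqref{realbound} for both fields, since this shows where they part. Comparing entries in an eigenbasis of $P$ is a familiar device in eigenvalue perturbation theory; see \cite{BDK} for related inequalities.

\begin{lemma}\label{polar}
Let $A\in\mathbb{H}(n,\C)$, and let $Q\in GL(n,\C)$ have polar decomposition $Q=UP$ and condition number $\kappa$. If $Q^{-1}AQ=D+E$, then
$$\|U^*AU-\Re D\|\leq\frac{\sqrt{2(1+\kappa^2)}}{1+\kappa}\,\|E\|+\|\Im D\|.$$
\end{lemma}
\begin{proof}
Put $B=U^*AU$, $X=\Re D$ and $Y=\Im D$, so that $P^{-1}BP=X+\ii Y+E$. Use lower case letters for entries in an orthonormal eigenbasis of $P$, with eigenvalues $p_1\leq\ldots\leq p_n$. For $i<j$ and $t=p_j/p_i\in[1,\kappa]$ we have
\begin{equation}\label{entries}
e_{ij}=tb_{ij}-x_{ij}-\ii y_{ij},\qquad \overline{e_{ji}}=t^{-1}b_{ij}-x_{ij}+\ii y_{ij},
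\end{equation}
and hence
$$b_{ij}-x_{ij}=\frac{e_{ij}+t\,\overline{e_{ji}}}{1+t}-\ii\,\frac{t-1}{t+1}\,y_{ij}.$$
The second term has modulus at most $|y_{ij}|$. By the Cauchy--Schwarz inequality, the squared modulus of the first is at most $\frac{1+t^2}{(1+t)^2}(|e_{ij}|^2+|e_{ji}|^2)$, and this coefficient increases for $t\geq1$. Finally $b_{ii}-x_{ii}=\Re e_{ii}$. Each pair $i<j$ contributes twice to $\|B-X\|^2$ and to $\|Y\|^2$, so the triangle inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{real}]
Apply Lemma \ref{polar} to each $A_k$, with $D$ the diagonal part of $Q^{-1}A_kQ$. Here $\Im D=0$, and summing the squares gives \eqref{realbound}.

For the lower bound we may assume that $m=\lfloor n/2\rfloor\geq2$. Put
$$(S_1,S_2)=(\Re S,\Im S),\qquad (F_1,F_2)=(\Re F,\Im F).$$
The antiunitary involution $\Theta(x_1,\ldots,x_m)=(\overline{x_m},\ldots,\overline{x_1})$ satisfies $\Theta S\Theta=S^*$ and $\Theta F\Theta=F^*$, so it commutes with $S_1,S_2,F_1,F_2$. These four matrices are therefore real symmetric in an orthonormal basis consisting of fixed vectors of $\Theta$. In that basis, define
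$$T_k=\begin{pmatrix}S_k&sF_k\\0&S_k\end{pmatrix},\qquad
N_k=s\begin{pmatrix}S_k&F_k\\F_k&S_k\end{pmatrix},\qquad s=\frac{2m-2}{2m-1},$$
adding a zero row and column if $n$ is odd. Since $\left(\begin{smallmatrix}S&F\\F&S\end{smallmatrix}\right)$ is a permutation matrix, $N_1+\ii N_2$ is normal. Thus $N_1$ and $N_2$ are commuting real symmetric matrices, and
\begin{equation}\label{realTN}
\|\cT-\cN\|^2=2(m-1)(1-s)^2+s^2=\frac{2m-2}{2m-1}.
\end{equation}

Let $\cA^0$ be the block diagonal part of $\cT$. In the original basis, $Z=A_1^0+\ii A_2^0$ equals $S\oplus S$, or $S\oplus S\oplus0$ if $n$ is odd. The number $2\mu_\R(\cA^0)$ is at least $2\mu_\C(\cA^0)$, which is the squared distance from $Z$ to the normal matrices. We bound the latter by a block version of the estimate in \cite{Laszlo}. Take the weights $w=(1,\ldots,m,1,\ldots,m)$, followed by $1$ if $n$ is odd. For a normal matrix $N$, let $N_+$ and $N_-$ consist of the entries with $w_j>w_i$ and $w_j<w_i$, respectively. Lemma \ref{flux} gives $\|N_+\|^2\leq(m-1)\|N_-\|^2$. As $Z$ is supported where $w_j>w_i$, the Cauchy--Schwarz inequality yields
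$$\|Z-N\|^2\geq\|Z-N_+\|^2+\frac{\|N_+\|^2}{m-1}\geq\frac{(\|Z-N_+\|+\|N_+\|)^2}{m}\geq\frac{\|Z\|^2}{m}=\frac{2m-2}{m}.$$
By \eqref{realTN} and Lemma \ref{degen}, we get $\rho_\R(n,2)\geq(2m-1)/m$.
\end{proof}

\section{Complex similarities can gain a factor of order $\sqrt n$}\label{sec4}

If $Q$ is complex, the diagonal of $Q^{-1}A_kQ$ need not be real, and the term $\|\Im D\|$ in Lemma \ref{polar} survives. This is not an artifact of the proof.

\begin{theorem}\label{complexlower}
For all $n,K\geq2$ we have $\rho_\C(n,K)\geq(\sqrt n-1)/4$. The same bound holds if only real symmetric pairs $\cA$ are admitted in the definition of $\rho_\C$.
\end{theorem}

The idea is the following. Let
$$\sigma_x=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\sigma_z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},$$
and consider the pair $(\sigma_x,\ (1+\zeta^2)\sigma_z+r\zeta\sigma_x)$, where $r$ is large. At $\zeta=0$ it is far from commuting. For $|\zeta|=1$, however, its second member is a scalar multiple of a self-adjoint matrix which lies within $O(1/r)$ of the first. We shall substitute for $\zeta$ the shifts $S$ and $C$. These differ in a single entry, although one has spectrum $\{0\}$ and the other is unitary.

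\begin{proof}
We may assume that $m=\lfloor n/2\rfloor\geq3$, since otherwise the bound is less than $1$. If $n$ is odd, all matrices below are padded with a zero row and column. For $r>0$ put
$$T_1=I\otimes\sigma_x,\qquad T_2=(I+S^2)\otimes\sigma_z+rS\otimes\sigma_x.$$
This pair is real and block upper triangular, with block diagonal part $\cA^0=(I\otimes\sigma_x,I\otimes\sigma_z)$. Let $\Pi$ be the projection onto the first $2m$ coordinates. If $a,b\in\R$ and $a^2+b^2=1$, then $(aA_1^0+bA_2^0)^2=\Pi$, and hence
$$(x^*A_1^0x)^2+(x^*A_2^0x)^2\leq\|\Pi x\|^2$$
for every unit vector $x$. In any orthonormal basis, the diagonal entries thus account for at most $2m$ of the total $\|\cA^0\|^2=4m$. Therefore $2\mu_\C(\cA^0)\geq2m$.

Now define
\begin{align*}
N_1&=I\otimes\sigma_x+r^{-1}(C+C^*)\otimes\sigma_z,\\
N_2&=r(C\otimes I)N_1=(I+C^2)\otimes\sigma_z+rC\otimes\sigma_x.
\end{align*}
The matrix $N_1$ is self-adjoint and commutes with the unitary matrix $C\otimes I$, so $\cN$ is unitarily diagonalizable over $\C$. We have $\|C+C^*\|^2=2m$, $\|C-S\|^2=1$ and $\|C^2-S^2\|^2=2$, which gives
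$$\|\cT-\cN\|^2=\frac{4m}{r^2}+2r^2+4=4(\sqrt{2m}+1)\qquad\text{for }r^2=\sqrt{2m}.$$
By Lemma \ref{degen}, whose tuples $\cA^t$ are real in this case,
\begin{equation*}
\rho_\C(n,2)\geq\frac{2m}{4(\sqrt{2m}+1)}\geq\frac{n-1}{4(\sqrt n+1)}=\frac{\sqrt n-1}{4}.\qedhere
\end{equation*}
\end{proof}

Theorem \ref{real} gives $\nu_\R\geq\mu_\R/2\geq\mu_\C/2$ for real symmetric tuples. For the pairs above, complex similarities therefore outperform \emph{all} real similarities by a factor of order $\sqrt n$, even though each of the two matrices has a real orthonormal eigenbasis.

\section{The exponent $1/2$ is optimal}\label{sec5}

\begin{theorem}\label{complexupper}
There is an absolute constant $c_0$ such that, for all $n\geq2$, $K\geq1$, $\cA\in\mathbb{H}(n,\C)^K$ and $Q\in GL(n,\C)$,
$$\mu_\C(\cA)\leq c_0\sqrt n\,(\log n)^2f_\cA(Q).$$
\end{theorem}

Combining Lemma \ref{polar} with Sun's eigenvalue bound \cite{Sun}, which gives $\|\Im D\|\leq\sqrt n\|E\|$ for diagonal $D$, would only yield a factor of order $n$. We shall instead pass through commutators, whose size can be carried back through $Q$ at no cost. Indeed, by Schur's inequality $\sum_i|\lambda_i(M)|^2\leq\|M\|^2$ we have
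\begin{equation}\label{schur}
\|N\|\leq\|Q^{-1}NQ\|\qquad\text{for every normal }N.
\end{equation}
We begin by showing that no single diagonal entry of $Q^{-1}A_kQ$ is far from the real axis.

\begin{lemma}\label{strip}
If $D$ is a normal $n\times n$ matrix and $D+E$ has real spectrum, then every eigenvalue $d$ of $D$ satisfies $|\Im d|\leq(1+\sqrt{2\log n})\|E\|$.
\end{lemma}
\begin{proof}
Choose an orthonormal basis in which $D+E$ is upper triangular, and let $T$ be the strictly upper triangular part of $D$. Then $D-T$ is a real diagonal matrix minus the lower triangular part of $E$, diagonal included. Hence $|\Im x^*Dx|\leq\|E\|+|x^*Tx|$ for unit vectors $x$, and it suffices to prove that $|x^*Tx|^2\leq2\|E\|^2\log n$. By continuity we may assume that all $p_i=|x_i|^2$ are positive.

Lemma \ref{flux}, with $w$ the indicator of $\{l+1,\ldots,n\}$, shows that
\begin{equation}\label{cut}
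\sum_{i\leq l<j}|D_{ij}|^2=\sum_{i\leq l<j}|D_{ji}|^2\leq\|E\|^2\qquad\text{for each fixed }l.
\end{equation}
Put $p_{ij}=p_i+\ldots+p_j$. By the Cauchy--Schwarz inequality,
$$|x^*Tx|^2\leq\Big(\sum_{i<j}p_{ij}|D_{ij}|^2\Big)\Big(\sum_{i<j}\frac{p_ip_j}{p_{ij}}\Big).$$
In the first factor, $p_l$ multiplies those $|D_{ij}|^2$ with $i\leq l\leq j$ and $i<j$. Each such pair occurs in \eqref{cut} for $l$ or for $l-1$, so this factor is at most $2\|E\|^2$. In the second factor we use $p_j/p_{ij}\leq\log(p_{ij}/p_{i,j-1})$. The sum over $j$ telescopes, and the factor is at most $\sum_ip_i\log(1/p_i)\leq\log n$.
\end{proof}

For two $K$-tuples, let $[\cX,\cW]$ be the $K\times K$ array of commutators $[X_k,W_l]$, with squared norm $\sum_{k,l}\|[X_k,W_l]\|^2$. Clearly $\|[\cX,\cW]\|\leq2\|\cX\|\|\cW\|$. One cannot bound $[\cA,\cA]$ in terms of $f_\cA(Q)$ alone, as the pair $(r\sigma_z,\sigma_x)$ with $r\to\infty$ shows. The key point is that this becomes possible after a small self-adjoint correction, however ill-conditioned $Q$ may be.

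\begin{proposition}\label{correction}
Let $\cA\in\mathbb{H}(n,\C)^K$, $Q\in GL(n,\C)$ and $\varepsilon=\sqrt{2f_\cA(Q)}$. Then there is a tuple $\cB\in\mathbb{H}(n,\C)^K$ such that
$$\|\cA-\cB\|\leq4\varepsilon\qquad\text{and}\qquad\|[\cB,\cB]\|\leq40\big(2+\sqrt{2\log n}\big)\varepsilon^2.$$
\end{proposition}
\begin{proof}
If $\varepsilon=0$ we take $\cB=\cA$. Otherwise, put $h=8(2+\sqrt{2\log n})\varepsilon$ and note that $h\geq16\varepsilon$. Define $L_\cX\cW=[\cX,\cW]+[\cW,\cX]$, so that
\begin{equation}\label{expand}
[\cX-\cW,\cX-\cW]=[\cX,\cX]-L_\cX\cW+[\cW,\cW].
\end{equation}
The adjoint of $L_\cX$ acts on an array $\cR$ by
\begin{equation}\label{adjoint}
(L_\cX^*\cR)_l=\sum_k[X_k^*,R_{kl}-R_{lk}].
\end{equation}

Write $\cM=Q^{-1}\cA Q=\cD+\cE$, where $\cD$ is the diagonal part, so that $\|\cE\|=\varepsilon$. We first claim that $\cY=\Im\cM$ satisfies
\begin{equation}\label{LY}
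\|L_\cY\cW\|\leq\tfrac h2\|\cW\|\qquad\text{for all }\cW.
\end{equation}
For a unit vector $\xi\in\R^K$, the matrix $\sum_k\xi_kM_k$ has real spectrum and $\|\sum_k\xi_kE_k\|\leq\varepsilon$. Lemma \ref{strip}, applied for all such $\xi$, shows that each vector $y_i=(\Im (D_k)_{ii})_{k=1}^K$ has Euclidean length at most $(1+\sqrt{2\log n})\varepsilon$. Since
$$\|[\Im\cD,\cW]\|^2=\sum_{l,i,j}|y_i-y_j|^2|(W_l)_{ij}|^2\qquad\text{and}\qquad\|[\Im\cE,\cW]\|\leq2\varepsilon\|\cW\|,$$
we get $\|[\cW,\cY]\|=\|[\cY,\cW]\|\leq\frac h4\|\cW\|$, which proves \eqref{LY}.

We now take one Levenberg--Marquardt step for the commutation equations. Let $\cG^0$ be the unique minimizer, among all complex tuples $\cG$, of
$$h^2\|\cG\|^2+\|[\cA,\cA]-L_\cA\cG\|^2.$$
This expression is unchanged when $\cG$ is replaced by $\cG^*$, so $\cG^0$ is self-adjoint. Set $\cB=\cA-\cG^0$. The normal equations read
$$h^2\cG^0=L_\cA^*\big([\cA,\cA]-L_\cA\cG^0\big).$$
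By \eqref{adjoint} and $A_k^*=A_k$, they involve only commutators with the $A_k$, and may be conjugated by $Q$. With $\cG=Q^{-1}\cG^0Q$ the result is
\begin{equation}\label{normal}
h^2\cG=L_{\cM^*}^*\cR,\qquad\text{where }\cR=[\cM,\cM]-L_\cM\cG.
\end{equation}
Put $\cW=\cE-\cG$. Since $\cM-\cE$ is a commuting tuple, \eqref{expand} gives $[\cM,\cM]=L_\cM\cE-[\cE,\cE]$, that is, $L_\cM\cW=\cR+[\cE,\cE]$. Moreover $L_{\cM^*}=L_\cM-2\ii L_\cY$. Taking the scalar product of \eqref{normal} with $\cW$, we obtain
$$h^2\langle\cE-\cW,\cW\rangle=\big\langle\cR,\ \cR+[\cE,\cE]-2\ii L_\cY\cW\big\rangle.$$
Let $\theta=(h^2\|\cW\|^2+\|\cR\|^2)^{1/2}$. By \eqref{LY} it follows that
$$\theta^2\leq h^2\varepsilon\|\cW\|+2\varepsilon^2\|\cR\|+h\|\cW\|\|\cR\|\leq(h\varepsilon+2\varepsilon^2)\theta+\tfrac12\theta^2,$$
so $\theta\leq2h\varepsilon+4\varepsilon^2\leq3h\varepsilon$. Thus $\|\cG\|\leq\varepsilon+\|\cW\|\leq4\varepsilon$ and $\|\cR\|\leq3h\varepsilon$.

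Finally, each $G_k^0$ is self-adjoint and each $[B_k,B_l]$ is skew-adjoint, so \eqref{schur} applies to them. Hence $\|\cA-\cB\|\leq\|\cG\|\leq4\varepsilon$ and, by \eqref{expand},
\begin{equation*}
\|[\cB,\cB]\|\leq\|\cR+[\cG,\cG]\|\leq3h\varepsilon+32\varepsilon^2\leq5h\varepsilon.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{complexupper}]
Let $\cB$ be as in Proposition \ref{correction}. By \eqref{lip} we have $\mu_\C(\cA)\leq\|\cA-\cB\|^2+2\mu_\C(\cB)$. Proposition \ref{round} below and $\varepsilon^2=2f_\cA(Q)$ then give
\begin{equation*}
\mu_\C(\cA)\leq\Big(32+160\big(\tfrac12+\log n\big)\big(2+\sqrt{2\log n}\big)\sqrt{2n\log n}\Big)f_\cA(Q).\qedhere
\end{equation*}
\end{proof}

\section{From small commutators to an orthonormal basis}\label{sec6}

Almost commuting self-adjoint contractions are close to commuting ones in the normalized Frobenius norm. For pairs, the distance is bounded by a constant times the norm of the commutator to the power $1/4$ by \cite{FK}, and to the power $1/3$ by \cite{BK}. In the operator norm the power is $1/2$, see \cite{KS}. We need the power $1/2$ in the Frobenius norm, uniformly in $K$, but can afford logarithms in $n$. Since those results do not provide this, we include a proof.

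\begin{proposition}\label{round}
For $n\geq2$ and $\cB\in\mathbb{H}(n,\C)^K$,
$$\mu_\C(\cB)\leq\big(\tfrac12+\log n\big)\sqrt{2n\log n}\ \|[\cB,\cB]\|.$$
\end{proposition}

We first find an overcomplete system of approximate joint eigenvectors, and then extract a basis from it. By a \emph{labelled frame} we mean a random pair $(z,\lambda)\in\C^n\times\R^K$ with $\E\,zz^*=I$ and $\lambda$ bounded. Its \emph{residual} for $\cB$ is
$$\tau(\cB)=\E\sum_k\|(B_k-\lambda_kI)z\|^2.$$
The next proof uses the standard linear equation of continuous quantum measurement \cite{BG}, together with an entropy argument modelled on stochastic localization \cite{Eldan}.

\begin{lemma}\label{frame}
If $\gamma=\|[\cB,\cB]\|>0$, there is a labelled frame with $\tau(\cB)\leq\gamma\sqrt{2n\log n}$.
\end{lemma}
\begin{proof}
Let $\beta_1,\ldots,\beta_K$ be independent real Brownian motions, and let $G_t$ solve the linear It\^o equation
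$$dG=\sum_kB_kG\,d\beta_k-\frac12\sum_kB_k^2G\,dt,\qquad G_0=I.$$
The solution has finite moments and is almost surely invertible at all times. Let $\Delta X=\sum_k[B_k,[B_k,X]]$, which is a positive semidefinite operator on the space of matrices. By It\^o's formula, $\E\,G_tXG_t^*=e^{-t\Delta/2}X$ for every fixed $X$. This map preserves both the identity and the trace, so $R_t=G_tG_t^*$ has mean $I$, and
\begin{equation}\label{disturb}
\E\sum_l\|[B_l,G_t]\|^2=2\sum_l\langle B_l,B_l-e^{-t\Delta/2}B_l\rangle\leq t\sum_l\langle B_l,\Delta B_l\rangle=t\gamma^2.
\end{equation}

Consider the nonnegative function $\Psi(R)=\tr R\,\log\tr R-\tr(R\log R)$ on positive definite matrices. Let $r_i$ be the eigenvalues of $R$, and put $\ell_{ij}=(\log r_i-\log r_j)/(r_i-r_j)$, read as $1/r_i$ if $r_i=r_j$. In an eigenbasis of $R$ we have, for self-adjoint $H$,
$$d\Psi|_R(H)=\tr H\,\log\tr R-\tr(H\log R),\qquad d^2\Psi|_R(H,H)=\frac{(\tr H)^2}{\tr R}-\sum_{i,j}\ell_{ij}|H_{ij}|^2.$$
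Moreover $dR=\sum_k(B_kR+RB_k)\,d\beta_k-\frac12\Delta R\,dt$. Fix $k$, let $b_{ij}$ be the entries of $B_k$ in this basis, and put $\lambda_k=\tr(B_kR)/\tr R$. The contribution of the index $k$ to the drift of $\Psi(R_t)$ is
$$\frac12\sum_{i,j}\ell_{ij}\big((r_i-r_j)^2-(r_i+r_j)^2\big)|b_{ij}|^2+2\lambda_k^2\tr R=-2J_k,$$
where
$$J_k=\sum_{i,j}r_ir_j\ell_{ij}\,|b_{ij}-\lambda_k\delta_{ij}|^2.$$
Hence $\Psi(R_t)+2\int_0^t\sum_kJ_k\,ds$ is a nonnegative local martingale, and therefore a supermartingale. As $\Psi(I)=n\log n$, we get
\begin{equation}\label{entropy}
\E\int_0^T\sum_kJ_k\,dt\leq\tfrac12\,n\log n\qquad\text{for all }T>0.
\end{equation}

The logarithmic mean is at most the arithmetic mean, so
$$r_ir_j\ell_{ij}\geq\frac{2r_ir_j}{r_i+r_j}=\frac{r_i+r_j}2-\frac{(r_i-r_j)^2}{2(r_i+r_j)}\geq\frac{r_i+r_j}2-(\sqrt{r_i}-\sqrt{r_j})^2.$$
Since $\|(B_k-\lambda_kI)G\|^2=\sum_{i,j}\frac{r_i+r_j}{2}|b_{ij}-\lambda_k\delta_{ij}|^2$, this implies
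\begin{equation}\label{variance}
\|(B_k-\lambda_kI)G\|^2\leq J_k+2\sum_{i<j}(\sqrt{r_i}-\sqrt{r_j})^2|b_{ij}|^2\leq J_k+2\|[B_k,G]\|^2.
\end{equation}
The last step is a commutator form of the Araki--Yamagami inequality \cite{AY}. To verify it, let $c_{ij}$ be the entries of $B_k$ in the corresponding basis of right singular vectors of $G$. The positions $(i,j)$ and $(j,i)$ then contribute
$$|\sqrt{r_j}\,b_{ij}-\sqrt{r_i}\,c_{ij}|^2+|\sqrt{r_i}\,b_{ij}-\sqrt{r_j}\,c_{ij}|^2\geq(\sqrt{r_i}-\sqrt{r_j})^2\big(|b_{ij}|^2+|c_{ij}|^2\big)$$
to $\|[B_k,G]\|^2$.

Combining \eqref{disturb}, \eqref{entropy} and \eqref{variance}, we arrive at
$$\frac1T\int_0^T\E\sum_k\|(B_k-\lambda_kI)G_t\|^2\,dt\leq\frac{n\log n}{2T}+T\gamma^2.$$
For $T=\gamma^{-1}\sqrt{(n\log n)/2}$ the right hand side equals $\gamma\sqrt{2n\log n}$. Choose a deterministic $t$ at which the integrand is at most this number, and let $z$ be $\sqrt n$ times a uniformly and independently chosen column of $G_t$. Then $\E\,zz^*=\E R_t=I$ and $|\lambda_k|\leq\|B_k\|$, so $(z,\lambda)$ is the desired frame.
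\end{proof}

The basis is extracted one vector at a time, as in the sequential sampling of determinantal point processes \cite{HKPV}.

\begin{lemma}\label{basis}
For every labelled frame, $\mu_\C(\cB)\leq(\frac12+\log n)\,\tau(\cB)$.
\end{lemma}
\begin{proof}
Put $C_k=\E\,\lambda_kzz^*$, $\Omega=\E\,|\lambda|^2zz^*$ and $\tau_0=\tr\Omega-\|\cC\|^2$. Expanding the squares gives
\begin{equation}\label{biasvar}
\tau(\cB)=\|\cB-\cC\|^2+\tau_0,
\end{equation}
and in particular $\tau_0=\tau(\cC)\geq0$. We show by induction on $n$ that every labelled frame satisfies
\begin{equation}\label{harmonic}
\mu_\C(\cC)\leq a_n\tau_0,\qquad\text{where }a_n=\sum_{m=2}^n\frac1m\leq\log n.
\end{equation}
The case $n=1$ is trivial. For $n\geq2$ and a fixed unit vector $x$, let $\Pi=I-xx^*$ and $v(x)=\sum_k\|\Pi C_kx\|^2$. Then $(\Pi z,\lambda)$ is a labelled frame in $x^\perp$, for which $\cC$ is replaced by $\Pi\cC\Pi$ and $\tau_0$ by
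$$\tau_0(x)=\tr(\Pi\Omega\Pi)-\|\Pi\cC\Pi\|^2=\tau_0-x^*\Big(\Omega-\sum_kC_k^2\Big)x+v(x).$$
Completing $x$ by an optimal orthonormal basis of $x^\perp$, the induction hypothesis gives
\begin{equation}\label{step}
\mu_\C(\cC)\leq v(x)+a_{n-1}\tau_0(x)\qquad\text{for every unit vector }x.
\end{equation}
Now average over $x=z/\|z\|$ with respect to the probability measure having density $\|z\|^2/n$, and denote this average by $\E'$. Then $\E'xx^*=I/n$. Also $v(x)\leq\sum_k\|(C_k-\lambda_kI)x\|^2$, so that $\E'v(x)\leq\tau_0/n$. It follows that
$$\E'\tau_0(x)=\tau_0-\frac{\tau_0}n+\E'v(x)\leq\tau_0,$$
and the average of \eqref{step} is \eqref{harmonic}.

Finally, \eqref{lip} and \eqref{harmonic} give $\sqrt{\mu_\C(\cB)}\leq\|\cB-\cC\|/\sqrt2+\sqrt{\tau_0\log n}$. The Cauchy--Schwarz inequality and \eqref{biasvar} complete the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{round}]
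If $[\cB,\cB]=0$, then $\mu_\C(\cB)=0$. Otherwise, apply Lemma \ref{basis} to the frame from Lemma \ref{frame}.
\end{proof}

\section{Remarks on conditioning and stability}\label{sec7}

The examples were built near reducible tuples, but they are not confined to a null set. Since $\mu_\F$ is continuous and $\nu_\F$ is upper semicontinuous, the set $\{\cA:\mu_\F(\cA)>c\,\nu_\F(\cA)\}$ is open in $\mathbb{H}(n,\F)^K$ for $c>0$, and it is nonempty when $c<\rho_\F(n,K)$. It then contains tuples without a common nontrivial invariant subspace: perturb $A_1$ to have simple spectrum, and $A_2$ to have no zero entries in the eigenbasis of $A_1$. For such tuples, $f_\cA$ tends to infinity at every nonzero singular matrix by \cite[Theorem 2.1]{TFLWC}. As $f_\cA$ is homogeneous of degree $0$, its infimum is attained. So the gain over the unitary group is realized by genuine global minimizers.

These minimizers must be very badly conditioned if the gain is large.

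\begin{proposition}\label{cond}
Let $\cA\in\mathbb{H}(n,\C)^K$, and let $Q\in GL(n,\C)$ have polar decomposition $Q=UP$ and condition number $\kappa$. Then
$$f_\cA(U)\leq6(1+\log\kappa)f_\cA(Q).$$
\end{proposition}
\begin{proof}
It suffices to treat one matrix $A$. Let $D$ be the diagonal part of $M=Q^{-1}AQ$ in the standard basis, and use the notation from the proof of Lemma \ref{polar}. For $i<j$ put $s=\log(p_j/p_i)$ and $\eta=(|e_{ij}|^2+|e_{ji}|^2)^{1/2}$. If $s>0$, then \eqref{entries} gives
\begin{align*}
|d_{ij}|^2-|d_{ji}|^2&\geq2\sinh(2s)|b_{ij}|^2-2\sqrt{2\cosh(2s)}\,|b_{ij}|\eta-\eta^2\\
&\geq\sinh(2s)|b_{ij}|^2-\big(2\coth(2s)+1\big)\eta^2.
\end{align*}
Multiply by $s$ and sum over these pairs. The left hand side sums to zero by Lemma \ref{flux} with $w_i=\log p_i$. Using $2\sinh^2s\leq s\sinh(2s)$ and $2s\coth(2s)\leq1+2s$, we obtain
$$\|\Im M\|^2=2\sum_{i<j}\sinh^2(s)\,|b_{ij}|^2\leq(1+3\log\kappa)\|E\|^2.$$
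Since $\|\Im D\|\leq\|\Im M\|$, Lemma \ref{polar} shows that
\begin{equation*}
\|U^*AU-\Re D\|^2\leq4\|E\|^2+2\|\Im D\|^2\leq6(1+\log\kappa)\|E\|^2.\qedhere
\end{equation*}
\end{proof}

The unbounded gain can also be removed by a small change of the functional. By Lemma \ref{polar} and the Cauchy--Schwarz inequality,
$$f_\cA(U)\leq3\Big(f_\cA(Q)+\frac12\sum_{k,i}\big|\Im(Q^{-1}A_kQ)_{ii}\big|^2\Big)$$
for every self-adjoint $\cA$ and every $Q=UP$ in $GL(n,\C)$. A large gain is therefore always accompanied by non-real estimates of eigenvalues that are known to be real.

Two finer questions remain open. We do not know the exact value of $\rho_\R(n,K)$ for fixed $n$, and in particular whether it equals $2-2/n$ for even $n$. Nor do we know whether the factor $\log^2n$ in Theorem \ref{complexupper} can be removed.

\end{document}
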